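\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\lr}[1]{\left(#1\right)}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bt}{\mathbf t}
\newcommand{\one}{\mathbf 1}
\newcommand{\col}{\mathrm{col}}
\newcommand{\Var}{\mathrm{Var}}

\title{A Short Route to the Posterior of Deep Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep linear networks are among the few models in which the joint effect of depth, width, and sample size on Bayesian inference can be computed. Hanin and Zlokapa expressed the zero noise posterior and model evidence of these networks through Meijer-G functions, which they then expanded by steepest descent. We give short proofs of both steps. The exact formulas, for arbitrary depth and widths, follow from the known Gaussian mixture form of the prior and from Euler's integral for the Gamma function. No finite temperature posterior is computed and no identity for Meijer-G functions is used. The expansions follow from a telescoping product and log-concavity, which give explicit two-sided bounds at finite size and cover the three scaling regimes together. The proofs also supply a remainder for the series in the original theorem, which diverges with two or more hidden layers, and correct the error terms in one regime.
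\end{abstract}

\section{Introduction}

\subsection{Background}
How do the predictions of a neural network depend on its depth, its width, and the amount of training data? The question has an exact answer for the deep linear network
\begin{equation}\label{eq:f}
f(x)=W^{(L+1)}\cdots W^{(1)}x=\theta^Tx,\qquad W^{(\ell)}\in\R^{N_\ell\times N_{\ell-1}},\quad N_{L+1}=1,
\end{equation}
with Gaussian weights conditioned to fit $P$ examples. The main theorem of Hanin and Zlokapa \cite[Theorem 3.1]{HZ23} writes the posterior and the model evidence in terms of Meijer-G functions. A companion result \cite[Theorem 3.2]{HZ23} expands these functions as $P$, the widths, and possibly $L$ grow. Their conclusions about the benefits of depth rest on this pair of results. We prove the main theorem in under a page and then treat its companion by a new argument.

\subsection{Relation to Prior Work}
The proof of the main theorem in \cite{HZ23} works in Fourier variables. It imports a Meijer-G formula for a density from \cite{ZVP21a} (see also \cite{NBR21}) and takes its Laplace transform. It then passes to polar coordinates, rewrites a Bessel function as a second G-function, and integrates the product of the two by a tabulated formula.

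The simplest earlier route we know starts from the fact that the prior is a scale mixture of Gaussians. Zavatone-Veth and Pehlevan \cite{ZVP21b} used this to write the finite temperature posterior as an average of Gaussian process posteriors. They described its zero temperature limit, assuming that limit and average can be exchanged. The closest work to ours is by Bassetti, Gherardi, Ingrosso, Pastore, and Rotondo \cite{BGI25}. They identify the mixing law, also for several outputs, and compute the finite temperature posterior. They then rederive the evidence formula of \cite{HZ23} using the Springer--Thompson density of a product of Gamma variables \cite{ST70}.

Our first step is the same mixture representation, and the credit for it belongs to these papers. The rest of the route is shortened in two places.
\begin{itemize}
\item We average over the scale before applying the likelihood, which then acts as an approximate identity on one fixed integrable function. This removes the finite temperature Gaussian process formulas and the exchange of limit and average.
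\item We use only the moments of the scale, never its density. The integral that defines the G-function then appears directly, so neither the Springer--Thompson theorem nor an integration formula for G-functions is needed. Using Mellin transforms for products of independent variables is itself classical \cite{ST70}.
\end{itemize}

For the asymptotics, \cite{HZ23} deforms a contour through a saddle point and adapts the estimates to each of three regimes. The saddle point equation at fixed depth goes back to Li and Sompolinsky \cite{LS21}. The later treatments of large depth in \cite{BLR24,HJ26} send depth and width to infinity at fixed $P$, with $P\to\infty$ taken afterwards in \cite{HJ26}. We obtain the saddle point equation from an inequality instead. When $L=1$ our G-functions are modified Bessel functions, and the argument is a relative of the derivation of bounds on $K_{\nu+1}/K_\nu$ from recurrences and Tur\'an inequalities \cite{LN10,Seg11}. We have not found the version for general $L$ in the literature. For the evidence we also use exponential tilting, as in \cite{Dan54}.

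\subsection{Overview of Results}
Theorem \ref{thm:exact} is the main theorem of \cite{HZ23}. Its proof explains why the sample size enters the G-function in the same way as the widths.
\begin{quote}
\textbf{Takeaway:} A hidden layer of width $N$ contributes a factor $\Gamma(N/2+w)$ to a Mellin transform. The Gaussian density on the span of the training inputs contributes $\Gamma(P/2+w)$, so the data acts as one more layer.
\end{quote}
Theorem \ref{thm:bounds} estimates these G-functions at every finite size, in terms of the root $s$ of one polynomial equation. Corollaries \ref{cor:regimes} and \ref{cor:select} deduce the expansions of \cite{HZ23} and their consequences for prediction.
\begin{quote}
\textbf{Takeaway:} For every architecture, the posterior variance is inversely proportional to an effective sample size. That sample size is $P+2s$, up to an error of at most two data points.
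\end{quote}

Two statements of \cite{HZ23} need amending. The series in the main theorem has radius of convergence zero when $L\ge2$. We prove it with an explicit remainder valid everywhere, which gives the printed identity wherever the series converges. The formulas for the evidence, mean, and variance stand as printed. In addition, the error terms printed for the third asymptotic regime are too small. Both points are verified in \S\ref{sec:amend}.

\section{Preliminaries}

\subsection{Setup}
Let $X\in\R^{N_0\times P}$ have rank $P\le N_0$ and let $Y\in\R^P$. For $v\in\R^{N_0}$, write $v_\parallel$ and $v_\perp$ for its projections onto $\col(X)$ and $\col(X)^\perp$. The minimal norm interpolant $\theta_*$ is the unique vector in $\col(X)$ with $X^T\theta_*=Y$. We take $Y\ne0$, as is implicit in \cite{HZ23}, whose formulas divide by $\norm{\theta_*}$.

Under the prior, the weights $W^{(\ell)}_{ij}\sim\mathcal N(0,\sigma^2/N_{\ell-1})$ are independent. With the normalization used in the proof in \cite{HZ23}, the partition function is
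\begin{equation}\label{eq:Z}
Z_\beta(\bt)=\det(X^TX)^{1/2}(2\pi\beta)^{P/2}\,
\E_{\mathrm{prior}}\exp\left[-\frac\beta2\norm{X^T\theta-Y}^2-i\bt\cdot\theta\right],\qquad \bt\in\R^{N_0}.
\end{equation}
The posterior of $\theta$ at inverse temperature $\beta$ has characteristic function $Z_\beta(\bt)/Z_\beta(\mathbf 0)$. The zero noise posterior is its weak limit as $\beta\to\infty$. We write $Z_\infty=\lim_{\beta\to\infty}Z_\beta$ and call $Z_\infty(\mathbf 0)$ the model evidence. The existence of these limits is part of what we prove.

\subsection{Meijer-G Functions}
For $z>0$ and $a=(a_0,\dots,a_L)\in\R^{L+1}$, the function $G^{L+1,0}_{0,L+1}$ with parameters $a$ is defined by
\begin{equation}\label{eq:G}
G(z;a)=\frac1{2\pi i}\int_{\Re w=w_0}z^{-w}\prod_{\ell=0}^L\Gamma(a_\ell+w)\,dw,
\end{equation}
where $w_0>-\min_\ell a_\ell$ is arbitrary. From now on we set
\[
4M=\prod_{\ell=0}^L\frac{2\sigma^2}{N_\ell},\qquad z=\frac{\norm{\theta_*}^2}{4M},\qquad
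G_k=G\lr{z;\frac P2,\frac{N_1}2+k,\dots,\frac{N_L}2+k}.
\]

\section{Main Results}

\subsection{Non-Asymptotic Results}

\begin{theorem}[Predictive Posterior and Evidence]\label{thm:exact}
Let $L,N_1,\dots,N_L\ge1$, $1\le P\le N_0$, and $\sigma^2>0$ be arbitrary. For $\bt\in\R^{N_0}$ put
\[
\tau=M\norm{\bt_\perp}^2,\qquad C=\lr{\frac{4\pi}{\norm{\theta_*}^2}}^{P/2}\prod_{\ell=1}^L\Gamma\lr{\frac{N_\ell}2}^{-1}.
\]
The limit $Z_\infty(\bt)$ exists, and for each $n\ge0$ there is $\xi_n\in[0,1]$ such that
\begin{equation}\label{eq:remainder}
Z_\infty(\bt)=Ce^{-i\bt\cdot\theta_*}\left[\sum_{k=0}^{n-1}\frac{(-\tau)^k}{k!}G_k+\xi_n\frac{(-\tau)^n}{n!}G_n\right].
\end{equation}
In particular,
\begin{equation}\label{eq:series}
Z_\infty(\bt)=Ce^{-i\bt\cdot\theta_*}\sum_{k=0}^\infty\frac{(-\tau)^k}{k!}G_k
\end{equation}
holds as an expansion to all orders in $\tau$, and as an equality wherever the series converges. The zero noise posterior is the law of
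\begin{equation}\label{eq:law}
\theta_*+\big(2M\widetilde Q\big)^{1/2}g_\perp,
\end{equation}
where $g\sim\mathcal N(0,I_{N_0})$ and $\widetilde Q>0$ is an independent scalar, specified in the proof, with $\E\,\widetilde Q^k=G_k/G_0$. The evidence and the predictive mean and variance at $x\in\R^{N_0}$ are
\begin{equation}\label{eq:stats}
Z_\infty(\mathbf 0)=CG_0,\qquad \E_{\mathrm{post}}[f(x)]=\theta_*^Tx,\qquad
\Var_{\mathrm{post}}[f(x)]=2M\norm{x_\perp}^2\frac{G_1}{G_0}.
\end{equation}
\end{theorem}
The proof is in \S\ref{sec:pf-exact}.

\subsection{Asymptotic Results}
Let $b=(P/2,N_1/2,\dots,N_L/2)$. Define $s$ and $c=(c_0,\dots,c_L)$ by
\begin{equation}\label{eq:root}
\prod_{\ell=0}^L(b_\ell+s)=z,\qquad c_\ell=b_\ell+s>0.
\end{equation}
There is exactly one such $s$, since the product increases from $0$ to $\infty$ on $(-\min_\ell b_\ell,\infty)$.

\begin{theorem}[Uniform Bounds for Meijer-G]\label{thm:bounds}
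In the setting of Theorem \ref{thm:exact}, for every integer $k\ge1$,
\begin{equation}\label{eq:ratio}
c_0-k\le\frac{zG_{k-1}}{G_k}\le c_0+1.
\end{equation}
If all $c_\ell\ge2$ and $\Lambda=\sum_{\ell=0}^L1/c_\ell$, then
\begin{equation}\label{eq:logG}
-4\Lambda-\log8\ \le\ \log G_0-\sum_{\ell=0}^L\left[\lr{b_\ell-\tfrac12}\log c_\ell-c_\ell+\tfrac12\log2\pi\right]\ \le\ \frac\Lambda{12}+\frac12\log c_0.
\end{equation}
\end{theorem}
The proof is in \S\ref{sec:pf-bounds}. To compare with \cite[Theorem 3.2]{HZ23}, take $N_1=\dots=N_L=N$ and write
\[
\alpha=\frac PN,\qquad \nu=\frac{N_0\norm{\theta_*}^2}{P},\qquad \kappa=\frac{\nu}{\sigma^{2(L+1)}},\qquad \Delta_k=\log G_k-\log G_0,
\]
\[
B=\frac P2\lr{\log\frac P2-1}+\frac{LN}2\lr{\log\frac N2-1}+\frac L2\log\frac{4\pi}N.
\]
All parameters denote their values at finite size. Replacing them by their limits would add errors that depend on their rates of convergence.

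\begin{corollary}[Expansions of Meijer-G]\label{cor:regimes}
Fix $k\ge1$. Suppose that $P,N\to\infty$, that $L=O(N)$, and that $\kappa$ stays in a compact subset of $(0,\infty)$. Let $r>\max\{-1,-1/\alpha\}$ solve $(1+r)(1+\alpha r)^L=\kappa$. Then
\begin{align}
\label{eq:E}\log G_0&=B+\frac P2\big[\log(1+r)-r\big]+\frac{LN}2\big[\log(1+\alpha r)-\alpha r\big]+O(\log P),\\
\label{eq:D}\Delta_k&=kL\left[\log\frac N2+\log(1+\alpha r)\right]+O(1/P).
\end{align}
The three regimes of \cite{HZ23} are special cases.
\begin{enumerate}[label=(\alph*)]
\item If $L,\sigma$ are fixed and $\alpha$ has a limit in $(0,\infty)$, the errors are $O(\log N)$ and $O(1/N)$. The parameter $z_*$ of \cite{HZ23} is $\alpha r$.
\item If $\sigma=1$ and both $\alpha$ and $L/N$ have limits in $(0,\infty)$, then
\[
\log G_0=B+O(\log N),\qquad \Delta_k=k\left[L\log\frac N2+\log\nu\right]+O(1/N).
\]
\item If $\sigma=1$, $L\to\infty$, and the effective depth $\lambda=LP/N$ has a limit in $(0,\infty)$, let $t_*>-1$ solve $(1+t_*)e^{\lambda t_*}=\nu$. Then
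\begin{align*}
\log G_0&=B+\frac P2\left[\log(1+t_*)-t_*-\frac{\lambda t_*^2}2\right]+O\lr{\log P+\frac PL},\\
\Delta_k&=k\left[L\log\frac N2+\lambda t_*\right]+O\lr{\frac1P+\frac1L}.
\end{align*}
\end{enumerate}
\end{corollary}

\subsection{Model Selection and Extrapolation}
The next statement allows unequal widths and places no condition on the depth.

\begin{corollary}[Effective Sample Size]\label{cor:select}
In the setting of Theorem \ref{thm:exact}, there is a number $P_{\mathrm{eff}}>0$ such that, for all $x$,
\[
\Var_{\mathrm{post}}[f(x)]=\frac{\norm{\theta_*}^2\norm{x_\perp}^2}{P_{\mathrm{eff}}},\qquad \big|P_{\mathrm{eff}}-(P+2s)\big|\le2.
\]
If $\sigma$ maximizes the evidence, then $P-2\le P_{\mathrm{eff}}\le P$. Along any sequence of models with $P+2s\to\infty$, the scale in \eqref{eq:law} satisfies $\widetilde Q/\E\,\widetilde Q\to1$ in probability, so the standardized predictions are asymptotically Gaussian.
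\end{corollary}

For equal widths $P+2s=P(1+r)$, and in regime (b) we have $r\to0$. A deep network with $\sigma=1$ therefore predicts asymptotically like a network whose prior has been tuned to the data. This is the central conclusion of \cite{HZ23}. Both corollaries are proved in \S\ref{sec:pf-cor}.

\section{Discussion}
The argument uses the scalar output and the zero noise limit in an essential way. With several outputs the random scale becomes a matrix, and at positive noise the likelihood no longer reduces to evaluation at a point. The formulas of \cite{ZVP21b,BGI25} cover those settings. Our estimate of the log evidence stops at logarithmic precision, as does the statement of \cite[Theorem 3.2]{HZ23}. We do not rederive the finer terms that \cite{HZ23} uses to optimize $L/N$ and to compute the $1/N$ correction to the variance.

\section{Proofs}

\subsection{Background}
For $a>0$, let $\gamma_a$ denote a random variable with density $u^{a-1}e^{-u}/\Gamma(a)$ on $(0,\infty)$. If $g\sim\mathcal N(0,I_N)$, then $\norm g^2/2$ has the law of $\gamma_{N/2}$. Euler's integral and its Fourier inverse, the Cahen--Mellin integral, read
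\begin{equation}\label{eq:euler}
\E\,\gamma_a^w=\frac{\Gamma(a+w)}{\Gamma(a)}\quad(\Re w>-a),\qquad
u^ae^{-u}=\frac1{2\pi i}\int_{\Re w=0}\Gamma(a+w)u^{-w}\,dw\quad(u>0).
\end{equation}
The Gamma function decays exponentially along vertical lines, uniformly in vertical strips. This justifies Fubini's theorem and differentiation under the integral sign below. The proof of Theorem \ref{thm:exact} uses no other fact about special functions.

For Theorem \ref{thm:bounds} we need two more standard results. The first is Stirling's formula \cite[\S5.6]{NIST}:
\begin{equation}\label{eq:stirling}
0<\log\Gamma(a)-\left[\lr{a-\tfrac12}\log a-a+\tfrac12\log2\pi\right]<\frac1{12a},\qquad a>0.
\end{equation}
The second is that a convolution of log-concave probability densities on $\R$ is log-concave \cite{Pre73}.

\subsection{Proof of Theorem \ref{thm:exact}}\label{sec:pf-exact}

\paragraph{The prior.}
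Multiply out \eqref{eq:f} from the output end: put $v_{L+1}=1$ and $v_\ell=(W^{(\ell+1)})^Tv_{\ell+1}$, so that $v_0=\theta$. Given $v_{\ell+1},\dots,v_{L+1}$, the vector $v_\ell$ is centered Gaussian with covariance $\sigma^2\norm{v_{\ell+1}}^2I/N_\ell$. Thus $v_\ell=\sigma N_\ell^{-1/2}\norm{v_{\ell+1}}g_\ell$ with independent $g_\ell\sim\mathcal N(0,I_{N_\ell})$, and
\[
\theta=(2MQ)^{1/2}g_0,\qquad Q=\prod_{\ell=1}^L\frac{\norm{g_\ell}^2}2.
\]

\paragraph{The zero noise limit.}
Let $h(u)=u^{P/2}e^{-u}$. Given $Q$, the vectors $\theta_\parallel$ and $\theta_\perp$ are independent Gaussians. The first has density $(\pi\norm\eta^2)^{-P/2}h\big(\norm\eta^2/(4MQ)\big)$ at each nonzero $\eta\in\col(X)$, and the second has characteristic function $e^{-\tau Q}$. Since $X^T\theta-Y=X^T(\theta_\parallel-\theta_*)$, definition \eqref{eq:Z} becomes
\[
Z_\beta(\bt)=\int_{\col(X)}\varphi_\beta(\eta-\theta_*)F(\eta)\,d\eta,\qquad
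F(\eta)=\lr{\frac{4\pi}{\norm\eta^2}}^{P/2}e^{-i\bt\cdot\eta}\,\E\left[h\lr{\frac{\norm\eta^2}{4MQ}}e^{-\tau Q}\right],
\]
where $\varphi_\beta(\eta)=\det(X^TX)^{1/2}(\beta/2\pi)^{P/2}e^{-\beta\|X^T\eta\|^2/2}$.

The function $\varphi_\beta$ is a Gaussian probability density on $\col(X)$. Outside any neighborhood of the origin, it tends to zero both uniformly and in $L^1$. The function $F$ is integrable, since $|F|$ is at most $(2\pi)^P$ times the density of $\theta_\parallel$. It is continuous at $\theta_*\ne0$, since $h$ is bounded and continuous. Hence $Z_\beta(\bt)\to F(\theta_*)$, that is,
\begin{equation}\label{eq:closed}
Z_\infty(\bt)=\lr{\frac{4\pi}{\norm{\theta_*}^2}}^{P/2}e^{-i\bt\cdot\theta_*}\,\E\left[h(z/Q)\,e^{-\tau Q}\right].
\end{equation}

\paragraph{The coefficients.}
Apply the second formula of \eqref{eq:euler} to $h$ and the first to each factor of $Q$. The result is the integral \eqref{eq:G}:
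\begin{equation}\label{eq:coeff}
\E\left[h(z/Q)\,Q^k\right]=\frac1{2\pi i}\int_{\Re w=0}\Gamma\lr{\frac P2+w}z^{-w}\,\E\,Q^{k+w}\,dw
=\frac{G_k}{\prod_{\ell=1}^L\Gamma(N_\ell/2)}.
\end{equation}
For $u\ge0$, Taylor's theorem gives $e^{-u}=\sum_{k<n}(-u)^k/k!+\xi(u)(-u)^n/n!$ with $\xi(u)\in[0,1]$. Inserting this in \eqref{eq:closed} with $u=\tau Q$ and using \eqref{eq:coeff} proves \eqref{eq:remainder}. If the series \eqref{eq:series} converges, its terms tend to zero, and so does the remainder.

Finally, let $\widetilde Q$ have the law of $Q$ reweighted by $h(z/Q)/\E\,h(z/Q)$. By \eqref{eq:closed}, the ratio $Z_\infty(\bt)/Z_\infty(\mathbf 0)$ is the characteristic function of \eqref{eq:law}, so the posteriors converge weakly to that law. By \eqref{eq:coeff}, $\E\,\widetilde Q^k=G_k/G_0$ and $Z_\infty(\mathbf 0)=CG_0$. The mean and variance in \eqref{eq:stats} are read off from \eqref{eq:law}. \hfill$\square$

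\subsection{Proof of Theorem \ref{thm:bounds}}\label{sec:pf-bounds}
Write $\Psi_a(y)=G(e^y;a)$. Let $e_0,\dots,e_L$ be the standard basis of $\R^{L+1}$ and let $\one=e_0+\dots+e_L$. Translating $w$ in \eqref{eq:G} gives the first identity below, and $\Gamma(u+1)=u\Gamma(u)$ gives the second:
\begin{equation}\label{eq:rules}
\Psi_{a+q\one}(y)=e^{qy}\Psi_a(y)\quad(q\in\R),\qquad \Psi_{a+e_j}=a_j\Psi_a-\Psi_a'.
\end{equation}
Suppose all $a_\ell>0$. By \eqref{eq:euler} and Fourier inversion, $\Psi_a/\prod_\ell\Gamma(a_\ell)$ is the density of the independent sum $\sum_\ell\log\gamma_{a_\ell}$. The summands have the positive log-concave densities $\exp(a_\ell y-e^y)/\Gamma(a_\ell)$, so $\Psi_a$ is positive and log-concave. The first identity in \eqref{eq:rules} extends both properties to every real $a$.

Thus $S_a=-\Psi_a'/\Psi_a$ is nondecreasing in $y$, and \eqref{eq:rules} yields
\begin{equation}\label{eq:S}
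S_{a+q\one}=S_a-q,\qquad \frac{\Psi_{a+e_j}}{\Psi_a}=a_j+S_a>0,\qquad S_{a+e_j}\le S_a.
\end{equation}
The last relation is the logarithmic derivative of the middle one: $S_a-S_{a+e_j}=S_a'/(a_j+S_a)\ge0$. From here on, $\Psi$ and $S$ are evaluated at $y=\log z$.

\paragraph{The telescoping product.}
Move from $b$ to $b+\one$ one coordinate at a time, and put $s_\ell=S_{b+e_0+\dots+e_{\ell-1}}$. By \eqref{eq:rules} and \eqref{eq:S},
\[
z=\frac{\Psi_{b+\one}}{\Psi_b}=\prod_{\ell=0}^L(b_\ell+s_\ell),\qquad S_b=s_0\ge s_1\ge\dots\ge s_{L+1}=S_b-1.
\]
Also $z=\prod_\ell(b_\ell+s)$, and all factors in both products are positive. So $s$ can be neither larger than every $s_\ell$ nor smaller than every $s_\ell$. Therefore
\begin{equation}\label{eq:key}
s\le S_b\le s+1.
\end{equation}

\paragraph{The ratios.}
By \eqref{eq:rules}, $G_k=z^k\Psi_{b-ke_0}$. Then \eqref{eq:S} gives $zG_{k-1}/G_k=b_0-k+S_{b-ke_0}$, together with $S_b\le S_{b-ke_0}\le S_{b-k\one}=S_b+k$. Hence
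\begin{equation}\label{eq:ratioS}
b_0+S_b-k\le\frac{zG_{k-1}}{G_k}\le b_0+S_b,
\end{equation}
and \eqref{eq:ratio} follows from \eqref{eq:key}.

\paragraph{The value of $G_0$.}
Let $p$ be the density of the independent sum $T=\sum_\ell\log(\gamma_{c_\ell}/c_\ell)$. Since $\prod_\ell c_\ell=z$,
\begin{equation}\label{eq:tilt}
G_0=z^{-s}\Psi_c=p(0)\prod_{\ell=0}^Lc_\ell^{-s}\,\Gamma(c_\ell).
\end{equation}
The density of an independent sum is bounded by the maximal density of any one summand. With \eqref{eq:stirling}, this gives $p(0)\le c_0^{c_0}e^{-c_0}/\Gamma(c_0)\le\sqrt{c_0}$.

For a lower bound, note that the concave function $\log p$ has slope $-S_c=s-S_b$ at the origin. By \eqref{eq:key} this slope lies in $[-1,0]$, so $p(u)\le p(0)e^{|u|}$ for all $u$. Using this, then Jensen's inequality, then \eqref{eq:euler}, we find
\[
2p(0)\ge\E\,e^{-2|T|}\ge\lr{\E\,e^{T}+\E\,e^{-T}}^{-2}=\lr{1+\prod_{\ell=0}^L\frac{c_\ell}{c_\ell-1}}^{-2}\ge\frac{e^{-4\Lambda}}4.
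\]
The last step uses $c_\ell/(c_\ell-1)\le e^{2/c_\ell}$, valid for $c_\ell\ge2$. Substituting the two bounds on $p(0)$ and \eqref{eq:stirling} into \eqref{eq:tilt} proves \eqref{eq:logG}. \hfill$\square$

\subsection{Proofs of Corollaries \ref{cor:regimes} and \ref{cor:select}}\label{sec:pf-cor}

\begin{proof}[Proof of Corollary \ref{cor:regimes}]
We have $z=\kappa\prod_\ell b_\ell$, so the root of \eqref{eq:root} is $s=Pr/2$. Thus $c_0/b_0=1+r$, and $c_\ell/b_\ell=1+\alpha r$ for $\ell\ge1$. These ratios lie on the same side of $1$ and have product $\kappa$. Each of them, and each partial product, therefore lies between $1$ and $\kappa$. In particular $c_0\asymp P$, $c_\ell\asymp N$ for $\ell\ge1$, and $\Lambda=O(1)$.

The sum in \eqref{eq:logG} equals
\[
B+\sum_{\ell=0}^L\left[b_\ell\log\frac{c_\ell}{b_\ell}-s\right]+\frac12\log\frac{4\pi}{\kappa P},
\]
which gives \eqref{eq:E}. Multiplying the bounds \eqref{eq:ratio} for $1,\dots,k$ gives $\Delta_k=k\log(z/c_0)+O(1/P)$, which is \eqref{eq:D}. Case (a) is immediate.

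In case (b), $(1+\alpha r)^L$ lies between $1$ and $\nu$, so $r=O(1/L)=O(1/N)$. The second and third terms of \eqref{eq:E} are then $O(1)$, and $L\log(1+\alpha r)=\log\nu-\log(1+r)=\log\nu+O(1/N)$.

In case (c), $\alpha=\lambda/L$ and $r$ is bounded, so
\[
L\log(1+\alpha r)=\lambda r+O(1/L),\qquad \frac{LN}2\big[\log(1+\alpha r)-\alpha r\big]=-\frac{P\lambda r^2}4+O(P/L).
\]
The first estimate shows that $\log(1+r)+\lambda r=\log\nu+O(1/L)$. The left side has derivative at least $\lambda$ in $r$, so $r=t_*+O(1/L)$. Substituting into \eqref{eq:E} and \eqref{eq:D} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:select}]
By \eqref{eq:stats} we may take $P_{\mathrm{eff}}=2zG_0/G_1$, and the first claim is \eqref{eq:ratio} with $k=1$. The evidence $C\Psi_b(\log z)$ depends on $\sigma$ only through $z\propto\sigma^{-2(L+1)}$. At a maximizer we therefore have $S_b=0$, and \eqref{eq:ratioS} gives $P-2\le P_{\mathrm{eff}}\le P$. Finally, if $c_0\to\infty$, then \eqref{eq:ratio} with $k=1,2$ gives $\E\,\widetilde Q^2/(\E\,\widetilde Q)^2=G_0G_2/G_1^2\to1$. The last claim follows from Chebyshev's inequality.
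\end{proof}

\subsection{Necessity of the Two Amendments}\label{sec:amend}
Nothing above depends on this subsection.

\paragraph{Convergence of the series.}
Fix the model and let $m=k-P/2\ge0$. By \eqref{eq:coeff}, $G_k$ is a fixed multiple of $\E[Q^me^{-z/Q}]$. Restricting to $Q\ge1$ for the lower bound, we have
\[
e^{-z}\lr{\E\,Q^m-1}\le\E\big[Q^me^{-z/Q}\big]\le\E\,Q^m=\prod_{\ell=1}^L\frac{\Gamma(N_\ell/2+m)}{\Gamma(N_\ell/2)}.
\]
Hence $\log G_k=L\log k!+O(\log k)$ as $k\to\infty$. The radius of convergence of \eqref{eq:series} in $\tau$ is thus $1$ when $L=1$ and $0$ when $L\ge2$. Formulas \eqref{eq:remainder} and \eqref{eq:closed} hold for every $\bt$ in all cases.

\paragraph{Errors in regime (c).}
The main terms in Corollary \ref{cor:regimes}(c) agree with the formula that ends the proof of \cite[Theorem 3.2]{HZ23}. The statement of that theorem differs from this formula: it omits the term $(L/2)\log(4\pi/N)$ and has one additional term. It also gives errors $O(\log N)$ for $\log G_0$ and $O(\log N/N)$ for $\Delta_k$. Keeping one more term of $\log(1+\alpha r)$ in the proof of case (c) gives
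\[
r-t_*=\frac{\lambda^2t_*^2(1+t_*)}{2L\,(1+\lambda+\lambda t_*)}+O(L^{-2}).
\]
By \eqref{eq:E} and \eqref{eq:D}, the remainders in (c) for $\log G_0$ and $\Delta_k$ are then, respectively,
\[
-\frac{P\lambda^2t_*^3}{12L}+O\lr{\frac P{L^2}+\log P},\qquad
-\frac{k\lambda^2t_*^2}{2L\,(1+\lambda+\lambda t_*)}+O\lr{\frac1{L^2}+\frac1P}.
\]
Take $P=L^2$, $N=L^3$, and a fixed $\nu\ne1$. The remainders have exact orders $N^{1/3}$ and $N^{-1/3}$, so the terms $P/L$ and $1/L$ in (c) cannot be dropped.

\end{document}
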